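# INDUCTIVE INFERENCE OF FORMAL SYSTEMS WITH NEGATION FROM POSITIVE DATA

Claude

*Autonomous unpublished manuscript*

### Abstract

We extend the inferability of primitive formal systems from positive data to systems with negated premises. Substitutions are non-erasing, and every variable of a formula occurs in its conclusion. Consider systems of at most $n$ formulas in which only the target predicate is negated, positive premises are never longer than the conclusion, and negated premises have computably bounded length. We show that every indexed family of stable languages of such systems is inferable from positive data, although two formulas already give infinite elasticity.

We then allow any predicate to be negated, assuming that no premise is longer than the conclusion and that the well-founded model is total. If at most $h<n$ formulas define auxiliary predicates used under an odd number of negations, then exactly $h+1$ machines are needed to infer the class, and the best probability of success is $1/(h+1)$.

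## 1. Introduction

The elementary formal systems of Smullyan [1] describe a language by rules that build new members from old ones. Shinohara [2, Theorem 9] proved that the languages of *primitive* formal systems, which have one base step and one induction step, are inferable from positive data when no variable may be erased. This extends Angluin's result on pattern languages [3, 4]. He asked for more general systems with the same property.

Several answers are known. Shinohara proved inferability for length-bounded systems with at most $n$ formulas [5], and gave an abstract version for monotonic formal systems [6]. Moriyama and Sato [7] treated the wider max-length-bounded systems. Jain and Sharma [8] obtained the mind change bound $\omega^n$ for length-bounded systems. Shinohara and Arimura [9] allowed any number of base steps, provided that these are regular patterns with short constant segments. In all these results, adding a formula can only enlarge the language, and the classes have finite elasticity [10, 11].

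Negation destroys this monotonicity. Lange, Grieser and Jantke [12], whose work is the closest to ours, added stratified negation to length-bounded systems. They found that a bound on the number of formulas then no longer guarantees inferability.

In this paper we show that negation of the target predicate, whose true instances are the data, does no harm, and we measure the harm done by negation of other predicates. Throughout, substitutions are non-erasing and all variables of a formula occur in its conclusion.

Our main theorem (Theorem 7) concerns systems of at most $n$ formulas in which only the target predicate is negated. Positive premises must never be longer than the conclusion, while negated premises may be longer, within a computable bound. No stratification is assumed. Every indexed family of stable languages of such systems is inferable from positive data. Over a fixed stock of predicates, the systems may also contain any number of further formulas of this kind from a fixed decidable well-quasi-ordered set. The theorem contains the main theorem of [2] and the results on languages in [5] and [9]. It also covers classes that lie in no class of finite elasticity (Proposition 5).

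Theorems 9 and 11 treat arbitrary negation, for systems that have a total well-founded model and no premise longer than the conclusion. They determine the exact number of machines needed for inference. When systems have at most $n$ formulas and only the target predicate is negated, one machine suffices, with the same mind change bound $\omega^n$ as without negation (Theorem 10).

Our search through subsystems descends from [5, 8], and the use of well-quasi-orders comes from [9]. The new step is to replace monotonicity by a weaker property: under suitable conditions, added formulas cannot turn a language into a proper subset of itself. This reflects the minimality of stable models observed by Gelfond and Lifschitz [13].

## 2. Formal Systems with Negation and Their Languages

DEFINITION 1. Let $\Sigma$ be a nonempty finite set of constants and $X$ a countable set of variables. A *term* is a string over $\Sigma\cup X$. Each predicate has a positive degree. One predicate $P$ of degree 1 is the *target*, and the others are *auxiliary*. An *atom* is an expression $A=Q(t_1,\dots,t_r)$, where $Q$ has degree $r$ and the $t_i$ are terms. Its *length* is $|A|=\sum_i\max(1,|t_i|)$. A *substitution* $\theta$ is a homomorphism that fixes constants and maps each variable to a nonempty term. Thus $|A|\le|A\theta|$.

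DEFINITION 2. A *formula* $F$ has the form
$$A\leftarrow B_1\,\&\cdots\&\,B_k\,\&\,\neg C_1\,\&\cdots\&\,\neg C_m\qquad(k,m\ge0),$$
where $A,B_i,C_j$ are atoms and every variable occurs in $A$. We call $A$ the *conclusion*, the $B_i$ *positive premises*, and the $C_j$ *negated premises*. We put $|F|=|A|$. Formulas are identified up to renaming of variables and reordering or repetition of premises. A *system* is a finite set of formulas.

DEFINITION 3. For a system $E$ and a set $I$ of ground atoms, $\Gamma_E(I)$ is the least set of ground atoms with the following property. It contains the conclusion of a ground instance of a formula of $E$ whenever it contains all positive premises of that instance and no negated premise lies in $I$.

Every atom of $\Gamma_E(I)$ has a finite derivation by such instances. The set $\Gamma_E(I)$ grows with $E$ and shrinks as $I$ grows. We use the two standard semantics of negation.

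DEFINITION 4 ([13]). If $M=\Gamma_E(M)$, then $\{w\mid P(w)\in M\}$ is a *stable language* of $E$.

DEFINITION 5 ([14, 15]). Put $I_0=\emptyset$, $J_k=\Gamma_E(I_k)$ and $I_{k+1}=\Gamma_E(J_k)$. By induction, $I_0\subseteq I_1\subseteq\cdots\subseteq J_1\subseteq J_0$. We define
$$I(E)=\bigcup_kI_k,\qquad J(E)=\bigcap_kJ_k,\qquad L(E)=\{w\mid P(w)\in I(E)\}.$$
The system $E$ is *total* if $I(E)=J(E)$.

We apply Definition 5 only to the reducing systems of Section 4. For these, $I(E)$ and $J(E)$ are the true and the non-false atoms of the well-founded model. Without negation, both definitions give the usual language of $E$.

DEFINITION 6. A system is *overt* if $P$ is the predicate of all its negated premises. For an overt system $E$ and $K\subseteq\Sigma^*$, put
$$G_E(K)=\{w\mid P(w)\in\Gamma_E(\{P(v)\mid v\in K\})\}.$$

For overt $E$, the set $\Gamma_E(I)$ depends only on the $P$-atoms of $I$. Hence $K$ is a stable language of $E$ if and only if $G_E(K)=K$.

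EXAMPLE 1.

(1) Consider a game on strings with finitely many rules $t\to t'$. A move replaces $t\theta$ by $t'\theta$, and a player who cannot move loses. Suppose that $t'$ is nonempty and shorter than $t$, and that no variable occurs more often in $t'$ than in $t$. The formulas $P(t)\leftarrow\neg P(t')$ form an overt system whose only stable language is the set of winning positions.

(2) Let $a,b$ be distinct constants. For every $R\subseteq\Sigma^+$, the language $aR\cup b(\Sigma^+-R)$ is a stable language of the overt system $\{P(ax)\leftarrow\neg P(bx),\ P(bx)\leftarrow\neg P(ax)\}$.

(3) For $w_1,\dots,w_h\in\Sigma^+$, the system $\{P(x)\leftarrow\neg Q(x),\ Q(w_1),\dots,Q(w_h)\}$ is total, and its language is $\Sigma^+-\{w_1,\dots,w_h\}$. It is not overt.

## 3. Inductive Inference from Positive Data

We recall the notions we need, following Gold [16] and Angluin [4]. A sequence $L_1,L_2,\dots$ of languages is an *indexed family* if $w\in L_i$ is decidable from $w$ and $i$. A *positive presentation* of a nonempty language $L$ is an infinite sequence $s_1,s_2,\dots$ whose set of entries is $L$. We write $S_t=\{s_1,\dots,s_t\}$.

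DEFINITION 7. An *inference machine* computes a guess from each initial segment of a presentation. It *succeeds* on a presentation of $L$ if its guesses are eventually constant and name $L$. It *infers* $L$ if it succeeds on every positive presentation of $L$. A class is *inferable from positive data* if one machine infers all its nonempty members.

For an indexed family, the guesses are indices of that family. In Theorems 9 and 10 they are systems $E$, naming $L(E)$.

DEFINITION 8 (cf. [17, 18, 19]).

(1) A *team* of machines infers a class if, on every positive presentation of a member of the class, some machine of the team succeeds.

(2) A randomized machine infers a class *with probability $p$* if it succeeds on every such presentation with probability at least $p$.

(3) A machine has *mind change bound* $\omega^n$ if it computes with each guess an ordinal below $\omega^n$ that never increases, and that decreases whenever the guess changes.

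Choosing one of its members at random turns a team of $m$ machines into a machine with success probability $1/m$.

The following is the necessity of Angluin's finite tell-tales. It does not depend on how languages are named.

PROPOSITION 1 ([4]). *Suppose that a class contains a language $L$, and that every finite subset of $L$ lies in a member of the class that is a nonempty proper subset of $L$. Then the class is not inferable from positive data.*

DEFINITION 9 ([10, 11]). A class has *infinite elasticity* if there are strings $w_0,w_1,\dots$ and members $K_1,K_2,\dots$ with $w_0,\dots,w_{k-1}\in K_k$ and $w_k\notin K_k$ for all $k\ge1$. Otherwise it has *finite elasticity*.

## 4. Restriction of Formal Systems

From now on we fix an integer $n\ge1$ and a computable function $f$ with $f(m)\ge m$. We keep only $n$ auxiliary predicates of each degree.

For systems of at most $n$ formulas this loses nothing. A predicate that occurs in no conclusion is empty. It can be removed by deleting the formulas that use it positively and the negated premises that contain it.

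DEFINITION 10. A formula with conclusion $A$ is *bounded* if

(1) $|B\theta|\le|A\theta|$ for every positive premise $B$ and every substitution $\theta$, and

(2) $|C|\le f(|A|)$ for every negated premise $C$.

It is *reducing* if the inequality in (1) holds for all premises, positive or negated. A system is bounded, or reducing, if all its formulas are.

The inequality in (1) holds for all $\theta$ exactly when $|B|\le|A|$ and no variable occurs more often in $B$ than in $A$. So both properties are decidable, and reducing formulas are bounded. There are finitely many bounded formulas of each length, and they can be listed effectively. Primitive, length-bounded and max-length-bounded systems are all reducing.

The next proposition explains conditions (1) and (2), and why we shall require totality.

PROPOSITION 2. *Let $\Sigma$ contain distinct constants $a,b$. None of the following classes is inferable from positive data:*

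(1) *the languages of negation-free systems of two formulas, if a premise may be one symbol longer than the conclusion;*

(2) *the languages that are the only stable language of an overt system of two formulas without positive premises, if negated premises may have any length;*

(3) *the languages $L(E)$ of overt reducing systems of two formulas, if totality is not required.*

PROOF: In each case we apply Proposition 1.

(1) The system $\{P(a^k),\ P(x)\leftarrow P(xa)\}$ defines $\{a,\dots,a^k\}$, and $\{P(a),\ P(xa)\leftarrow P(x)\}$ defines $a^+$.

(2) Let $L$ be the language of $\{P(ayy),\ P(bx)\}$. The only stable language of $\{P(ayy),\ P(bx)\leftarrow\neg P(axba^k)\}$ is obtained from $L$ by removing those $bx$ for which $xba^k$ is a square. The string $bba^k$ is removed. No $bx$ with $|x|\le k$ is removed, since the second half of $xba^k$ would then contain no $b$.

(3) For $E=\{P(bx)\leftarrow\neg P(ax),\ P(aw)\leftarrow\neg P(aw)\}$ with $w\in\Sigma^+$, we have $L(E)=b\Sigma^+-\{bw\}$. The system $\{P(bx),\ P(ba)\}$ defines $b\Sigma^+$. □

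We next restrict the number of formulas.

DEFINITION 11. A formula $F$ *subsumes* $F'$ if, for some $\theta$, the formula $F\theta$ has the same conclusion as $F'$ and each of its premises occurs in $F'$ with the same sign. A set of formulas is *well-quasi-ordered* if, in every infinite sequence of its members, some member subsumes a later one.

Subsumption is decidable, since $\theta$ must map the variables of $F$ to factors of the conclusion of $F'$.

DEFINITION 12. Fix a decidable well-quasi-ordered set $W$ of formulas. A system is *admissible* if it is bounded and at most $n$ of its formulas lie outside $W$.

The basic case is $W=\emptyset$, where a system has at most $n$ formulas. For an infinite example, fix $l$ and call a formula *$l$-gapped* if the following conditions hold.

- Its conclusion is $Q(u_0z_1u_1\cdots z_mu_m)$, where $m\ge0$ and the $z_i$ are variables with no other occurrence in the formula.
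- The *blocks* $u_i$ are terms of length at most $l$, and no two blocks share a variable.
- Each premise has length at most $l$ and takes all its variables from one block.

For instance, $P(z_1\,xa\,z_2\,yy\,z_3)\leftarrow P(x)\,\&\,\neg P(y)$ is 2-gapped. The base steps of [9] are regular patterns with at most $l$ consecutive constants, so they are $l$-gapped. The proof below follows the idea used there.

LEMMA 3. *The set of $l$-gapped formulas is decidable and well-quasi-ordered.*

PROOF: A conclusion has finitely many decompositions, which gives decidability. Attach each premise to the block containing its variables, or to $u_0$ if it is ground. The *type* of a block is the block together with its premises, up to renaming of variables. There are finitely many types, and finitely many formulas with $m=0$.

An infinite sequence without repetitions therefore has infinitely many members with $m\ge1$ that agree in $Q$ and in the first and last types. Higman's theorem [20] says that, in any infinite sequence of words over a finite alphabet, some word is a scattered subword of a later one. Applied to the sequences of inner types, it gives a formula $F$ and a later formula $F'$ such that the blocks of $F$ match blocks of $F'$ in order, first to first and last to last.

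Rename the variables of each block of $F$ as in its match. Map each $z_i$ to the part of the conclusion of $F'$ between the two neighboring matches, which is nonempty. This substitution shows that $F$ subsumes $F'$. □

Bounded systems can be evaluated length by length.

LEMMA 4. *Let $E\subseteq E'$ be bounded systems and let $\ell\ge1$.*

(1) *The atoms of length at most $\ell$ in $\Gamma_E(I)$ can be computed from $E$ and $\ell$ by finitely many membership queries to $I$.*

(2) *If $E$ is reducing, then $I(E)$ and $J(E)$ are decidable uniformly in $E$. Moreover, $\Gamma_E(I(E))=J(E)$ and $\Gamma_E(J(E))=I(E)$.*

(3) *Suppose that every formula of $E'$ of length at most $\ell$ is subsumed by a formula of $E$. Then $\Gamma_E(I)$ and $\Gamma_{E'}(I)$ agree up to length $\ell$ for every $I$. If $E'$ is reducing, the same holds for $I(E)$ and $I(E')$, and for $J(E)$ and $J(E')$.*

PROOF: A derivation of an atom of length at most $\ell$ uses only ground instances whose conclusions have length at most $\ell$. There are finitely many such instances, since all variables occur in conclusions. This proves (1).

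If $E$ is reducing, the negated premises of these instances also have length at most $\ell$. The recursion of Definition 5 then restricts to a finite set of atoms, where it becomes stationary after finitely many steps. This proves (2).

For (3), each such instance from $E'$ comes from a formula of length at most $\ell$. It can therefore be replaced by an instance from $E$ with the same conclusion and a subset of the premises. The assertion about $I$ and $J$ follows by induction along the restricted recursion. □

By (2), if $E$ is total and reducing, then $L(E)$ is a stable language of $E$. Stratified reducing systems are total [14]. So is a reducing system in which every negated premise is strictly shorter than the conclusion: if $I(E)$ and $J(E)$ agree below some length, then by (2) they agree at that length too.

A single negation sign takes primitive systems beyond finite elasticity.

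PROPOSITION 5. *The class of languages of the total overt reducing systems $\{P(w),\ P(ax)\leftarrow\neg P(x)\}$, $w\in a^+$, has infinite elasticity. The class of unions of two of these languages is not inferable from positive data.*

PROOF: Let $K_k$ be the language for $w=a^{2k+1}$, where $k\ge0$, and let $K$ be the language for $w=aa$. All these languages agree outside $a^+$. The exponents of the powers of $a$ in $K_k$ are the even numbers $2,4,\dots,2k$ and the odd numbers from $2k+1$ on. Those in $K$ are the positive even numbers.

The strings $w_i=a^{2i+2}$ show infinite elasticity. The languages $K_0\cup K_k$ increase strictly and have union $K_0\cup K$, so Proposition 1 gives the second assertion. □

Our last restriction counts the formulas that are hidden behind negation.

DEFINITION 13. The *even* and *odd* predicates of $E$ are generated by two rules.

(1) The target $P$ is even.

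(2) Suppose that the conclusion predicate of a formula of $E$ has a given parity, and that an auxiliary predicate $Q$ occurs in a premise of this formula. Then $Q$ has the same parity if the premise is positive, and the opposite parity if it is negated.

An auxiliary predicate may have both parities or neither, and $P$ is never odd. A formula is *odd* if its conclusion predicate is odd. The *rank* $r(E)$ is the number of odd formulas of $E$.

Overt systems have rank 0, and the system of Example 1(3) has rank at most $h$. If $E\subseteq E'$, then every odd formula of $E$ is odd in $E'$.

## 5. Inductive Inference of Formal Systems with Negation from Positive Data

Our machines share one search procedure. Let $\mathcal E$ be a nonempty decidable family of admissible systems that is closed under subsets. Suppose that a value $d_t(E)\in\{1,2,\dots\}\cup\{\infty\}$ can be computed from $E\in\mathcal E$ and the first $t$ examples. A finite value will be a length at which $E$ appears to be wrong.

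> **procedure** SEARCH
>
> $\mathcal C:=\{\emptyset\}$
>
> **for** $t:=1,2,\dots$ **do**
>
> > **while** there are $E\in\mathcal C$ and a formula $F$ such that $|F|\le d_t(E)<\infty$, no member of $E$ subsumes $F$, and $E\cup\{F\}\in\mathcal E-\mathcal C$ **do** add $E\cup\{F\}$ to $\mathcal C$
> >
> > $\mathcal A_t:=\{E\in\mathcal C\mid d_t(E)=\infty\}$

LEMMA 6. *Every stage of* SEARCH *terminates. Suppose that, for each $E\in\mathcal E$, the value $d_t(E)$ equals some $d(E)$ for all large $t$. Then the following hold.*

(1) *For all large $t$, the set $\mathcal A_t$ is a fixed finite set $\mathcal A$, and $d(E)=\infty$ for all $E\in\mathcal A$.*

(2) *Let $E^*\in\mathcal E$. Suppose that, for every $E\subseteq E^*$ with $d(E)<\infty$, some formula of $E^*$ of length at most $d(E)$ is subsumed by no member of $E$. Then $\mathcal A$ contains a subset of $E^*$.*

PROOF: When $E\cup\{F\}$ is added, regard it as a child of $E$. This makes $\mathcal C$ a tree. Among the formulas added along a branch, none subsumes a later one, and at most $n$ lie outside $W$. Since $W$ is well-quasi-ordered, every branch is finite.

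There are finitely many bounded formulas of each length, so each node receives finitely many children in each stage. By König's lemma, each stage terminates. If $d_t(E)$ is eventually constant, its finite values are bounded, so $E$ receives finitely many children altogether. König's lemma now shows that $\mathcal C$ is eventually constant, and (1) follows.

For (2), let $E$ be maximal among the members of the final $\mathcal C$ that are contained in $E^*$. Suppose that $d(E)<\infty$. The formula $F$ given by the hypothesis is not in $E$, and $E\cup\{F\}$ belongs to the final $\mathcal C$. This contradicts maximality. Hence $E\in\mathcal A$. □

We can now prove the main theorem.

THEOREM 7. *Let $L_1,L_2,\dots$ be an indexed family in which every language is a stable language of some overt admissible system. Then the family is inferable from positive data.*

PROOF: Let $\mathcal E$ be the family of overt admissible systems. We first note the following fact for $E\in\mathcal E$.

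$(*)$ If finite sets $K_1\subseteq K_2\subseteq\cdots$ have union $K$, then the sets $K_t-G_E(K_t)$ increase and have union $K-G_E(K)$.

Indeed, they increase and lie in $K-G_E(K)$ because $G_E$ reverses inclusions. By Lemma 4(1), for each $w$ the statements $w\in G_E(K_t)$ and $w\in G_E(K)$ are equivalent for all large $t$. This proves $(*)$.

Run SEARCH with
$$d_t(E)=\min\{\,|P(w)|\;:\;w\in S_t-G_E(S_t)\,\},$$
where $\min\emptyset=\infty$. Let $L_i^t$ be the set of strings in $L_i$ of length at most $t$. Say that an index $i$ *passes* stage $t$ if
$$S_t\subseteq L_i\qquad\text{and}\qquad L_i^t\subseteq G_E(L_i^t)\ \text{ for all }E\in\mathcal A_t.$$
The machine outputs the least $i\le t$ that passes, or 1 if there is none. All this is effective by Lemmas 4(1) and 6.

Let the input be a positive presentation of a member $L$ of the family, and choose $E^*\in\mathcal E$ with $G_{E^*}(L)=L$. By $(*)$, the value $d_t(E)$ is eventually equal to
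$$d(E)=\min\{\,|P(w)|\;:\;w\in L-G_E(L)\,\}.$$
Lemma 6(1) gives a final set $\mathcal A$, and $L\subseteq G_E(L)$ for all $E\in\mathcal A$.

Suppose that $E\subseteq E^*$ and $d(E)<\infty$. Then some $w$ with $|P(w)|=d(E)$ lies in $G_{E^*}(L)$ but not in $G_E(L)$. By Lemma 4(3), some formula of $E^*$ of length at most $d(E)$ is subsumed by no member of $E$. Hence Lemma 6(2) gives a system $E_0\in\mathcal A$ with $E_0\subseteq E^*$.

If $L_i=L$, then $i$ passes all large stages by $(*)$. Conversely, suppose that $i$ passes infinitely many stages. Then $L\subseteq L_i$, and $L_i\subseteq G_{E_0}(L_i)$ by $(*)$. Therefore
$$L_i\subseteq G_{E_0}(L_i)\subseteq G_{E_0}(L)\subseteq G_{E^*}(L)=L,$$
so $L_i=L$. Thus every incorrect index fails at all large stages, and the machine converges to the least index of $L$. □

The negation-free case with $W=\emptyset$ and $n=2$ contains [2, Theorem 9]. Arbitrary $n$ gives the result of [5] on languages, and the $l$-gapped formulas give that of [9].

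The theorem also applies to the class of Proposition 5, to the winning positions of games with at most $n$ rules as in Example 1(1), and to every indexed family of languages from Example 1(2). The last case is Gold's theorem [16] that indexed families are inferable from complete data, in coded form.

We now allow auxiliary predicates to be negated. The next lemma takes the place of the final chain of inclusions above.

LEMMA 8. *Let $E\subseteq E'$ be total reducing systems with $r(E)=r(E')$. If $L(E')\subseteq L(E)$, then $L(E')=L(E)$.*

PROOF: Parities refer to $E'$. Since the ranks are equal, every odd formula of $E'$ belongs to $E$. Put $M=I(E')$, so that $M=\Gamma_{E'}(M)$ by Lemma 4(2). Let $I_k,J_k$ be the sets of Definition 5 for $E$. We prove two statements for all $k$.

$(e_k)$ Every atom of $I_k$ with an even predicate is in $M$.

$(o_k)$ Every atom of $M$ whose predicate is odd or is $P$ is in $J_k$.

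The statement $(e_0)$ is trivial.

Assume $(e_k)$. If $P(w)\in M$, then $w\in L(E')\subseteq L(E)$, so $P(w)\in I(E)\subseteq J_k$. For an atom of $M$ with an odd predicate, we use induction on its derivation in $\Gamma_{E'}(M)$. The last instance comes from an odd formula, hence from $E$. Its positive premises have odd predicates or the predicate $P$, so they are in $J_k$. Its negated premises have even predicates and lie outside $M$, so they lie outside $I_k$ by $(e_k)$. The atom is therefore in $\Gamma_E(I_k)=J_k$. This proves $(o_k)$.

Assume $(o_k)$. Take an atom of $I_{k+1}=\Gamma_E(J_k)$ with an even predicate, and use induction on its derivation. The positive premises of the last instance have even predicates, so they are in $M$. The negated premises have odd predicates or the predicate $P$, and lie outside $J_k$. By $(o_k)$ they lie outside $M$. Since $E\subseteq E'$, the atom is in $\Gamma_{E'}(M)=M$. This proves $(e_{k+1})$.

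As $P$ is even, the statements $(e_k)$ give $L(E)\subseteq L(E')$. □

For $h\ge0$, let $\mathbf R_h$ be the class of nonempty languages $L(E)$, where $E$ is a total reducing admissible system of rank at most $h$. Put $\mathbf R_{-1}=\emptyset$.

THEOREM 9. *For every $h\ge0$, there is a machine $M_h$ that infers every language in $\mathbf R_h-\mathbf R_{h-1}$, converging to a total reducing admissible system of rank $h$. In particular, $\mathbf R_0$ is inferable from positive data, and the team $M_0,\dots,M_h$ infers $\mathbf R_h$.*

PROOF: Let $\mathcal E$ consist of all reducing admissible systems of rank at most $h$, total or not. Define $d_t(E)$ as the least $\ell\le t+\max\{|w|:w\in S_t\}$ satisfying one of the following conditions, or as $\infty$ if there is none:

(a) $J(E)-I(E)$ contains an atom of length $\ell$;

(b) $S_t-L(E)$ contains a string $w$ with $|P(w)|=\ell$;

(c) $r(E)<h$, and $L(E)-S_t$ contains a string $w$ with $|P(w)|=\ell$.

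This value is computable by Lemma 4(2).

Fix effective enumerations of all strings and of all systems. The machine $M_h$ runs SEARCH. Let $\mathcal B_t$ consist of those $E\in\mathcal A_t$ for which the characteristic sequence of $L(E)$ on the first $t$ strings is lexicographically least, with $0<1$. The machine outputs the first member of $\mathcal B_t$, or the empty system if $\mathcal A_t$ is empty.

Let the input be a positive presentation of $L\in\mathbf R_h-\mathbf R_{h-1}$. Choose a total $E^*\in\mathcal E$ with $L(E^*)=L$. Its rank is $h$. Define $d(E)$ like $d_t(E)$, but with $L$ in place of $S_t$ and with no bound on $\ell$. We show that $d_t(E)=d(E)$ for all large $t$.

*Case 1: $d(E)<\infty$.* The equality holds once $t\ge d(E)$ and $S_t$ contains all strings of $L$ of length at most $d(E)$.

*Case 2: $d(E)=\infty$.* Then $E$ is total and $L\subseteq L(E)$. If $r(E)<h$, the failure of (c) would give $L=L(E)\in\mathbf R_{h-1}$, which is false. So $r(E)=h$. None of (a), (b), (c) holds at any stage, and $d_t(E)=\infty$ for all $t$.

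Lemma 6(1) now gives a final set $\mathcal A$. By Case 2, each of its members is total, has rank $h$, and defines a superset of $L$.

Suppose that $E\subseteq E^*$ and $d(E)<\infty$. Since $E^*$ is total and defines $L$, each of the three conditions implies that $I(E)$ differs from $I(E^*)$, or $J(E)$ from $J(E^*)$, at length $d(E)$. By Lemma 4(3), the hypothesis of Lemma 6(2) holds. Hence some $E_0\in\mathcal A$ is contained in $E^*$. Both systems are total and have rank $h$, and $L(E^*)\subseteq L(E_0)$. Lemma 8 gives $L(E_0)=L$.

Every member of $\mathcal A$ that does not define $L$ defines a proper superset of $L$. For large $t$ its characteristic sequence is therefore larger than that of $E_0$. So $\mathcal B_t$ is eventually the set of members of $\mathcal A$ that define $L$, and $M_h$ converges to the first of them. □

Jain and Sharma [8] proved the bound $\omega^n$ for negation-free length-bounded systems, and showed that it cannot be lowered even for unions of $n$ pattern languages. The same bound holds for the larger class $\mathbf R_0$.

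THEOREM 10. *If $W=\emptyset$, then $M_0$ has mind change bound $\omega^n$.*

PROOF: For $h=0$, condition (c) never applies, so $d_t(E)$ does not increase with $t$. Once a member of $\mathcal C$ has a finite value, it stays outside the sets $\mathcal A_t$ and receives no children at later stages. Hence $\mathcal A_t$ arises from $\mathcal A_{t-1}$ by deleting some members and inserting proper supersets of deleted members. The empty system is never in $\mathcal A_t$, by (b).

Let $a_{t,j}$ be the number of members of $\mathcal A_t$ with $j$ formulas, and put
$$\alpha_t=\omega^{n-1}a_{t,1}+\cdots+\omega\,a_{t,n-1}+|\mathcal A_t|^2+|\mathcal B_t|<\omega^n.$$
There are three cases.

- A member with fewer than $n$ formulas is deleted. Let $j$ be the least size of a deleted member. Then $a_{t,j}$ falls and the earlier coefficients do not change, so $\alpha_t<\alpha_{t-1}$.
- Some members are deleted, all with $n$ formulas. Then nothing is inserted, and $|\mathcal A_t|^2+|\mathcal B_t|<|\mathcal A_{t-1}|^2$. Again $\alpha_t<\alpha_{t-1}$.
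- Nothing is deleted. Then $\mathcal A_t=\mathcal A_{t-1}$ and $\mathcal B_t\subseteq\mathcal B_{t-1}$. So $\alpha_t\le\alpha_{t-1}$, and the guess can change only if this inequality is strict. □

Finally, the team in Theorem 9 cannot be made smaller. The obstruction is the familiar family of languages omitting at most $h$ strings; see [21] for its role in identification with lists. We include a proof, which is a randomized form of the locking sequence argument of Blum and Blum [22].

THEOREM 11. *Let $0\le h<n$. The least size of a team that infers $\mathbf R_h$ is $h+1$. The greatest probability with which $\mathbf R_h$ can be inferred is $1/(h+1)$.*

PROOF: Theorem 9 shows that both values are attained. It suffices to show that a randomized machine $M$ inferring $\mathbf R_h$ with probability $p$ has $p\le1/(h+1)$. Fix $q<p$.

Let $K\in\mathbf R_h$. Call a finite sequence $\sigma$ over $K$ *locking for $K$* if, on every finite extension of $\sigma$ over $K$, including $\sigma$ itself, the guess of $M$ names $K$ with probability greater than $q$.

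We claim that every finite sequence over $K$ extends to a locking one. Otherwise, starting from a sequence that does not, we can alternately append the next element of $K$ and pass to an extension on which this probability is at most $q$. The result is a positive presentation of $K$ on which the probability of a correct guess is at most $q$ infinitely often. But the events "all guesses from stage $t$ on are correct" increase with $t$, and their union has probability at least $p>q$. This is a contradiction.

Put $K_0=\Sigma^+$ and choose $\sigma_0$ locking for $K_0$. Given $K_i$ and $\sigma_i$ with $i<h$, obtain $K_{i+1}$ by removing from $K_i$ one string that does not occur in $\sigma_i$. By Example 1(3), $K_{i+1}\in\mathbf R_h$. Extend $\sigma_i$ to a sequence $\sigma_{i+1}$ that is locking for $K_{i+1}$.

For each $i\le h$, the sequence $\sigma_h$ extends $\sigma_i$ over $K_i$. So the guess on $\sigma_h$ names each of the $h+1$ distinct languages $K_i$ with probability greater than $q$. Hence $(h+1)q<1$. Letting $q$ tend to $p$ completes the proof. □

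## 6. Concluding Remarks

We have shown that formal systems can be inferred from positive data without monotonicity and without finite elasticity. For total reducing systems with at most $n$ formulas, the cost of negation is determined by the rank: each odd formula requires one more machine.

A system with a nonempty language has a formula concluding $P$, and this formula is not odd. Hence, for $W=\emptyset$, the class $\mathbf R_{n-1}$ consists of all nonempty languages of total reducing systems with at most $n$ formulas, and it needs exactly $n$ machines. The systems of Example 1(3) are stratified and length-bounded, so $n$ is also the exact number for the stratified length-bounded systems with at most $n$ formulas studied in [12].

Like [2], we have prohibited erasing substitutions. This restriction cannot simply be dropped, since erasing pattern languages are not inferable over alphabets of two, three or four letters [23].

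We have made no claim about efficiency. The procedure SEARCH may examine very many systems. It remains to find natural classes with negation, perhaps among the games of Example 1(1), that can be inferred in polynomial time.
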